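# Enriched Alternating Minimization Provably Solves Gapped Chains with Faster than Inverse-Square Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization over low-rank tensor factors is the standard way to compute the lowest eigenvector, or ground state, of a quantum spin chain. Polynomial-time algorithms are known for chains with a constant spectral gap and short-range interactions. For interactions that decay as a power $t^{-\alpha}$ of the distance, with $\alpha>2$, a polynomial-size approximation of the gapped ground state was known to exist, but not how to find it in polynomial time. We show that alternating minimization, with residual enrichment and an explicit initialization, finds it in polynomially many arithmetic operations. This holds for every fixed $\alpha>2$ and site dimension, given a unique ground state and a constant gap. The exponent 2 is the threshold: for every $\alpha<2$, no polynomial-time algorithm exists unless NP = RP, even when the solution has rank one. The positive result follows from a theorem that assumes no locality. It requires a constant gap, a solution whose unfoldings have bounded stable rank, and a bounded, approximately sparse interaction across every cut.

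## 1 Introduction

Alternating minimization writes an unknown low-rank object as a product of factors and optimizes one factor at a time. For matrix sensing, where there are two factors, it converges linearly from a spectral initialization under a restricted isometry property (RIP) [Ano, JNS13]. The note [Ano] asks for similar guarantees in other problems where the method works well in practice. One of its most successful applications is the density matrix renormalization group (DMRG) [Whi92, HRS12], where there are $n$ factors and the ambient dimension is exponential in $n$.

A *tensor train* [Ose11], or matrix product state, represents $X\in(\mathbb C^d)^{\otimes n}$ as
$$X(i_1,\dots,i_n)=G_1(i_1)G_2(i_2)\cdots G_n(i_n),$$
where $G_j(i)$ is a $D_{j-1}\times D_j$ matrix and $D_0=D_n=1$. The numbers $D_j$ are its ranks, and the $n$ modes are called sites.

In the **low-rank ground state (LRGS) problem**, we are given a Hermitian operator
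$$H=\sum_{\mu=1}^m w_\mu\, O_{\mu,1}\otimes\cdots\otimes O_{\mu,n},\tag{1}$$
with real weights $w_\mu$ and Hermitian $d\times d$ factors of norm at most 1. Its smallest eigenvalue $\lambda^*$ is simple, with unit eigenvector $M$. All other eigenvalues are at least $\lambda^*+\gamma$, and we call $\gamma$ the gap. The task is:
$$\text{Find a unit tensor train } X\quad\text{s.t.}\quad e(X):=\langle X,HX\rangle-\lambda^*\le\epsilon.\tag{LRGS}$$
Such an $X$ recovers $M$, since
$$1-|\langle M,X\rangle|^2\le e(X)/\gamma.\tag{2}$$
Sensing also asks for a low-rank minimizer of a quadratic form: if $b=\mathcal A(M)$, then $M$ minimizes the form of $\mathcal A^\dagger(I-bb^\dagger/\|b\|^2)\mathcal A$. Our hypotheses, however, are not comparable with RIP.

**Long-range chains:** Our main example is
$$H=\sum_{i<l}h_{il}+\sum_i h_i,\qquad \|h_{il}\|\le|i-l|^{-\alpha},\quad\|h_i\|\le1,\tag{3}$$
where each term is Hermitian and acts on the indicated sites. This includes dipolar ($\alpha=3$) and van der Waals ($\alpha=6$) interactions.

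For $\alpha>2$ and a constant gap, Kuwahara and Saito [KS20] bounded the entanglement entropy of $M$ and showed that quasi-polynomial ranks suffice to approximate it. Kim et al. [KKM+25] reduced the ranks to a polynomial, which places the energy estimation problem in NP. These are existence results. We know of no earlier polynomial-time algorithm for the gapped class (3) at any finite $\alpha$.

Existing guarantees for (LRGS) are of two kinds.

1. *Approximate ground state projectors* [LVV15, Hua14, ALVV17]. These algorithms solve gapped nearest-neighbor chains in polynomial time. They construct an explicit low-rank operator that approximates the projector onto $M$. For long-range chains, the known constructions of the underlying propagators have quasi-polynomial size [AKKK25]. Moreover, a bounded interaction across a cut does not by itself give a low-rank propagator [KKM+25, Proposition 9].

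2. *Iterative methods.* Local convergence is known for alternating minimization over tensor trains [RU13]. Rank bounds are known for truncated eigensolvers started near the solution [BKP26]. Dolgov and Savostyanov [DS14] prove a rate for linear systems when the factors are enriched with a sufficiently accurate residual. None of these results provides a starting point for (LRGS).

We prove that alternating minimization with residual enrichment, suitably initialized, solves (LRGS) for (3) in time polynomial in $n/\epsilon$ whenever $d$, $\gamma$ and $\alpha>2$ are fixed. We also prove that the problem is intractable for every $\alpha<2$, unless NP = RP. The algorithm never constructs an approximate projector or solves a convex program. Throughout, we count arithmetic operations and treat eigenvalue and singular value decompositions of explicit matrices as exact operations of polynomial cost.

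Section 2 gives the algorithm. Section 3 states and proves the guarantees, and Section 4 discusses what remains open.

## 2 Alternating Minimization Algorithm

Cut $j$ separates sites $1,\dots,j$ from the others, and $\mathcal H_{>j}$ is the space of the sites to its right. The unfolding $X^{\langle j\rangle}$ is $X$ viewed as a matrix across this cut. The *left and right supports* of $X$ at the cut are the smallest subspaces $L,R$ with $X\in L\otimes R$. We write $\mathrm{tail}_{j,k}(X)$ for the Frobenius distance from $X^{\langle j\rangle}$ to the matrices of rank at most $k$. Unmarked norms are Euclidean for tensors and spectral for operators.

Optimizing the factor $G_j$ means minimizing over a subspace $L_{j-1}\otimes\mathbb C^d\otimes R_j$, which is a small eigenvalue problem. After each such step, Algorithm 1 adds $\ell$ directions from the residual to the left subspace. This is the alternating minimal energy scheme of [DS13, DS14], related to White's correction [Whi05]. We use exact singular vectors and do not truncate the iterate. Let $P_j$ be the orthogonal projector onto $L_j\otimes\mathcal H_{>j}$.

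---

**Algorithm 1** One sweep of alternating minimization

1. Input: $H$, a unit tensor train $X$, and an integer $\ell$.
2. Let $R_j$ be the right support of $X$ at cut $j$. Set $L_0=R_n=\mathbb C$.
3. For $j=1,\dots,n$:
   - $X_j\leftarrow\operatorname{argmin}\{\langle Y,HY\rangle: Y\in L_{j-1}\otimes\mathbb C^d\otimes R_j,\ \|Y\|=1\}$.
   - $Z_j\leftarrow HX_j-\langle X_j,HX_j\rangle X_j$.
   - If $j<n$, let $L_j$ be spanned by the left support of $X_j$ at cut $j$ and the top $\ell$ left singular vectors of $(P_{j-1}Z_j)^{\langle j\rangle}$, omitting those with singular value zero.
4. Return $X_n$.

---

The same algorithm applies when the sites have different dimensions. A sweep increases each rank by at most $\ell$. If $X_j$ has ranks at most $D$, then $Z_j$ has ranks at most $(m+1)D$. Standard tensor train operations [Ose11] therefore carry out a sweep in time polynomial in $n,m,d,\ell$ and the input ranks.

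Some enrichment is necessary. Take $d=2$ and $H=\sum_i\mathrm{diag}(0,1)_i+\theta\sigma_1\sigma_3$, where $\sigma_i$ flips bit $i$. The basis tensor of the all-zero string has $0<e=O(\theta^2)$ for small $\theta\neq0$. Yet minimizing over one factor, or over two adjacent factors, leaves it unchanged.

The initialization adds one site at a time and replaces the sites not yet added by one small auxiliary site. Fix parameters $r,k,\Lambda,\delta$. An *environment* is a tuple $\beta=(\beta_0,\dots,\beta_r)$ of Hermitian $q\times q$ matrices with
$$1\le q\le2k,\qquad 0\preceq\beta_0\preceq\Lambda I,\qquad \|\beta_i\|\le1\quad(i\ge1).$$
Let $\mathcal E$ be a finite set of environments such that every environment is within $\delta$, in each matrix, of a member with the same $q$. Taking a grid and clipping eigenvalues gives $|\mathcal E|\le C_0^{r+1}$, where $C_0$ depends only on $k,\Lambda,\delta$.

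A term of (1) *crosses* cut $j$ if it has non-identity factors on both sides. Let $\mu_1,\dots,\mu_r$ index the crossing terms with the largest $|w_\mu|$, padded with zero terms if necessary. Let $H_{\le j}$ be the sum of the terms that act only on the first $j$ sites. On $(\mathbb C^d)^{\otimes j}\otimes\mathbb C^q$, define
$$H^{j,\beta}=H_{\le j}\otimes I+\sum_{i=1}^r w_{\mu_i}\,O_{\mu_i,1}\otimes\cdots\otimes O_{\mu_i,j}\otimes\beta_i+I\otimes\beta_0.\tag{4}$$

---

**Algorithm 2** Alternating minimization for (LRGS)

1. Input: $H,\mathcal E,\ell,T$. Set $\mathcal L_0=\{\mathbb C\}$.
2. For $j=1,\dots,n-1$, start with $\mathcal L_j$ empty, and for each $\beta\in\mathcal E$:
   - For each $L\in\mathcal L_{j-1}$, minimize $\langle Y,H^{j,\beta}Y\rangle$ over unit $Y\in L\otimes\mathbb C^d\otimes\mathbb C^q$.
   - From the best of these minimizers, run $T$ sweeps on $H^{j,\beta}$.
   - Add the left support of the result at cut $j$ to $\mathcal L_j$.
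3. Minimize $\langle Y,HY\rangle$ over $L\in\mathcal L_{n-1}$ and unit $Y\in L\otimes\mathbb C^d$.
4. From this minimizer, run $T$ sweeps on $H$ and return the result.

---

Every subspace in $\mathcal L_j$ has dimension at most $2k$. Growing a chain against an environment goes back to [Whi92]. Enumerating boundary data comes from [AAI10, SC10, LVV15], and Huang [Hua14] used a net of constant size. Those algorithms enumerate boundary *states*. We enumerate boundary *operators*, so that each intermediate task is again an eigenvalue problem.

## 3 Theoretical Guarantees

We begin with the condition on $H$ that takes the place of RIP.

**Definition 3.1.** *The operator (1) has $(J,r,\delta)$-compressible cuts if, at every cut, the absolute weights of the crossing terms sum to at most $J$, and they sum to at most $\delta$ once the $r$ largest are removed.*

A term may act on any number of sites, at any distance. Recall that the stable rank of a matrix $A$ is $\|A\|_F^2/\|A\|_2^2$.

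**Theorem 3.2.** *Let $0<\gamma\le1\le J$ and $\delta=(\gamma/(100J))^3$. Suppose that $H$ has $(J,r,\delta)$-compressible cuts, a unique ground state $M$, and gap at least $\gamma$. Suppose also that every unfolding of $M$ has stable rank at most $s$. For every $\epsilon\in(0,1)$, Algorithm 2, with the parameters of Section 3.3, solves (LRGS) in*
$$C^{r+1}(N/\epsilon)^{O(J/\gamma)}$$
*operations. Here $N=n+m+d+\sum_\mu|w_\mu|$, and $C$ depends only on $J,\gamma,s$.*

For long-range chains with $\alpha>2$, both structural hypotheses hold automatically.

**Theorem 3.3.** *Consider (LRGS) for operators of the form (3) with a unique ground state and gap at least $\gamma$.*

*(a) For fixed $d$, $\gamma>0$ and $\alpha>2$, Algorithm 2 solves the problem in $\mathrm{poly}(n/\epsilon)$ operations.*

*(b) For fixed $\alpha<2$, no randomized polynomial-time algorithm solves it unless NP = RP. This holds already for $d=2$, $\gamma=1/2$, $\epsilon=1/8$ and diagonal $H$, whose ground state has rank one.*

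A bound on $J$, together with bounds on $1/\gamma$ and $s$, ensures that a solution of polynomial rank exists. It is not enough for finding one.

**Proposition 3.4.** *If $r$ is unrestricted in Theorem 3.2, then no randomized algorithm solves (LRGS) in time $\mathrm{poly}(N)$ unless NP = RP. This holds already for $d=4$, $J=s=1$, $\gamma=1/2$ and $\epsilon=1/8$.*

The proof of Theorem 3.2 rests on Cauchy interlacing: restricting a quadratic form to a subspace cannot lower its second eigenvalue. Restrict the sites beyond cut $j$ to a small subspace that nearly supports $M$. The smallest eigenvalue barely moves, so the restricted problem keeps its gap. One of the operators (4) is close to this restriction, and the sweeps converge on it. Each new site introduces a small constant error, which the sweeps reduce again before the next site is added.

### 3.1 Convergence of the sweeps

The first lemma holds for any Hermitian operator.

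**Lemma 3.5.** *Let $H$ have gap at least $\gamma$, let $\|H-\lambda^*I\|\le W$, and suppose $\mathrm{tail}_{j,k}(M)\le\eta$ for all $j$. Let $\ell\ge100knW/\gamma$. If $e(X^0)\le\gamma/2$, then the result $X^t$ of $t$ sweeps satisfies*
$$e(X^t)\le\max\Big\{\Big(1-\frac{\gamma^2}{100nW^2}\Big)^te(X^0),\ 100n^2W\eta^2\Big\}.$$

*Proof.* Put $K=H-\lambda^*I$, and note that $\gamma\le W$. Consider one sweep with input $X_0$, where $e:=e(X_0)\le\gamma/2$. Write $\lambda_j=e(X_j)$, so that $Z_j=(K-\lambda_jI)X_j$.

Since $R_{j-1}\subseteq\mathbb C^d\otimes R_j$, the tensor $X_{j-1}$ is feasible at step $j$. Hence $g_j:=\lambda_{j-1}-\lambda_j\ge0$. Let $g=\sum_jg_j=e-\lambda_n$. It suffices to show that
$$e>100n^2W\eta^2\quad\Longrightarrow\quad g\ge\frac{\gamma^2e}{100nW^2}.\tag{5}$$

*A small gain implies a small change of residual.* By interlacing, the eigenvalue problem at step $j$ has gap at least $\gamma-\lambda_j\ge\gamma/2$. Choose phases so that $\langle X_{j-1},X_j\rangle\ge0$. Then
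$$g_j\ge\frac\gamma2\big(1-\langle X_{j-1},X_j\rangle^2\big)\ge\frac\gamma4\|X_j-X_{j-1}\|^2.$$
For $j\ge2$ we have $Z_j-Z_{j-1}=(K-\lambda_jI)(X_j-X_{j-1})+g_jX_{j-1}$. As $g_j\le\gamma\le W$,
$$\|Z_j-Z_{j-1}\|\le3W\sqrt{g_j/\gamma}.\tag{6}$$
Also $\|Z_j\|^2\le\langle X_j,K^2X_j\rangle\le We$.

*Decomposing the last residual.* Since $L_j\subseteq L_{j-1}\otimes\mathbb C^d$, the operators $Q_j=P_{j-1}-P_j$ are mutually orthogonal projectors. Step $n$ minimizes over the whole range of $P_{n-1}$, so $P_{n-1}Z_n=0$. Thus $Z_n=\sum_{j<n}Q_jZ_n$, and summation by parts gives
$$Z_n=\sum_{j=1}^{n-1}Q_jZ_j+\sum_{j=2}^n(I-P_{j-1})(Z_j-Z_{j-1}).\tag{7}$$
The tensor $X_n$ lies in the range of every $P_j$. By (2), for $j<n$,
$$\sum_{i\le j}\|Q_iM\|^2=\|(I-P_j)M\|^2\le e/\gamma.\tag{8}$$

*The omitted residual is nearly orthogonal to $M$.* By the choice of $L_j$, the $j$th unfolding of $Q_jZ_j=(I-P_j)P_{j-1}Z_j$ has spectral norm at most $\|Z_j\|/\sqrt\ell$.

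The projector $Q_j$ acts only to the left of cut $j$, so $\mathrm{tail}_{j,k}(Q_jM)\le\eta$. Hence $Q_jM$ is a matrix of nuclear norm at most $\sqrt k\|Q_jM\|$ plus a matrix of Frobenius norm at most $\eta$. Therefore
$$|\langle M,Q_jZ_j\rangle|=|\langle Q_jM,Q_jZ_j\rangle|\le\sqrt{We}\,\Big(\sqrt{k/\ell}\,\|Q_jM\|+\eta\Big).\tag{9}$$

*Conclusion.* Since $KM=0$, inequality (2) gives $|\langle M,Z_n\rangle|=\lambda_n|\langle M,X_n\rangle|\ge\lambda_n/\sqrt2$. Take the inner product of (7) with $M$, and use (6), (8), (9) and Cauchy–Schwarz:
$$\frac{\lambda_n}{\sqrt2}\le e\sqrt{\frac{knW}{\ell\gamma}}+n\eta\sqrt{We}+\frac{3W}{\gamma}\sqrt{neg}.$$
If (5) failed, the three terms would be at most $e/10$, $e/10$ and $3e/10$, giving $\lambda_n\le e/\sqrt2$. But we would also have $\lambda_n=e-g>0.99e$, a contradiction. ∎

The enrichment need not approximate the residual in Frobenius norm. It suffices that the omitted part has small spectral norm, because it is tested only against an approximately low-rank matrix.

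### 3.2 Two facts about low-rank approximation

The next lemma turns a weak low-rank approximation of a ground state into an accurate one. The idea is due to Kim et al. [KKM+25]. We prove the form that we need for the operators (4).

**Lemma 3.6.** *Suppose that, across cut $j$,*
$$H=A\otimes I+I\otimes B+\sum_\mu w_\mu A_\mu\otimes B_\mu,$$
*where all factors are Hermitian, $\|A_\mu\|,\|B_\mu\|\le1$ and $\sum|w_\mu|\le J$. Let the gap be at least $\gamma$, with $\gamma\le J$. Suppose $|\langle M,Y\rangle|\ge c>0$ for a unit $Y$ of rank at most $k$ at this cut. Then, for $\eta\in(0,1]$,*
$$\mathrm{tail}_{j,D}(M)\le\eta\qquad\text{whenever}\qquad D\ge k\big(6/(c\eta)\big)^{8J/\gamma}.$$

*Proof.* Let $K=H-\lambda^*I$ and $V=\sum w_\mu A_\mu\otimes B_\mu$. Write $\|\cdot\|_*$ for the nuclear norm of the unfolding. Product unitaries preserve this norm, and $V$ multiplies it by at most $J$. The Lie product formula therefore gives
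$$\|e^{-itK}Y\|_*\le e^{J|t|}\|Y\|_*\le e^{J|t|}\sqrt k.$$

Let $\tau$ be the sum of $p$ independent uniform variables on $[-3/\gamma,3/\gamma]$, and put $Y'=\mathbb E\,e^{-i\tau K}Y$. Then $Y'=f(K)Y$, where
$$f(x)=\Big(\frac{\sin(3x/\gamma)}{3x/\gamma}\Big)^p.$$
Here $f(0)=1$, and $|f(x)|\le3^{-p}$ for $x\ge\gamma$. Thus $\|Y'-\langle M,Y\rangle M\|\le3^{-p}$ and $\|Y'\|_*\le\sqrt k\,e^{3Jp/\gamma}$. Since $\mathrm{tail}_{j,D}(Y')\le\|Y'\|_*/\sqrt D$,
$$c\cdot\mathrm{tail}_{j,D}(M)\le3^{-p}+\sqrt{k/D}\;e^{3Jp/\gamma}.$$
Choose $p$ with $2/(c\eta)\le3^p\le6/(c\eta)$. The two terms are then at most $c\eta/2$ and $c\eta/6$. ∎

Now let $H$ be as in Theorem 3.2, and fix a cut $j$. Write $H=H_{\le j}+H_{>j}+V$, where $V$ is the sum of the crossing terms. Let $K_L$ and $K_R$ be $H_{\le j}$ and $H_{>j}$, each shifted to have smallest eigenvalue zero. Since $\|V\|\le J$, Weyl's inequality gives
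$$K:=H-\lambda^*I=K_L+K_R+V',\qquad\|V'\|\le2J.\tag{10}$$
Put $\Lambda=3J/\delta^2$, and let $F$ be the spectral projector of $K_R$ onto $[0,\Lambda]$.

The following truncation follows Huang's argument for nearest-neighbor chains [Hua14, Lemmas 12 and 15]. Markov's inequality replaces his use of locality.

**Lemma 3.7.** *Suppose $\mathrm{tail}_{j,k}(M)\le\delta$. Let $X$ be a unit tensor with $e(X)\le1$, and put $\rho=2\delta+\sqrt{e(X)/\gamma}$. There is a tensor $Y$, obtained from $X$ by an operator on $\mathcal H_{>j}$, whose right support has dimension at most $k$ and lies in the range of $F$, such that*
$$\|Y\|\ge1-\rho,\qquad\langle Y,KY\rangle\le e(X)+4J\rho.$$

*Proof.* Let $Y$ be a rank-$k$ truncated singular value decomposition of $FX$ at cut $j$. It is obtained from $FX$ by a projector on the right, and it has the stated support.

Put $K_0=K_L+K_R$. By (10), $\langle X,K_0X\rangle\le3J$, so $\|X-FX\|^2\le3J/\Lambda=\delta^2$. By (2),
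$$\|FX-Y\|\le\mathrm{tail}_{j,k}(X)\le\delta+\sqrt{e(X)/\gamma}.$$
Hence $\|X-Y\|\le\rho$.

The tensors $Y$ and $FX-Y$ have orthogonal left supports and orthogonal right supports. Therefore $\langle Y,K_0(FX-Y)\rangle=0$. As $K_0\succeq0$ commutes with $F$,
$$\langle Y,K_0Y\rangle\le\langle FX,K_0FX\rangle\le\langle X,K_0X\rangle.$$
Finally, $\|Y\|\le1$, so $|\langle Y,V'Y\rangle-\langle X,V'X\rangle|\le2\|V'\|\rho\le4J\rho$. ∎

### 3.3 Proof of Theorem 3.2

We may assume $\epsilon\le\delta$, at the cost of changing $C$. Choose
$$\Lambda=\frac{3J}{\delta^2},\qquad k=\Big\lceil(6\sqrt s/\delta)^{8J/\gamma}\Big\rceil,\qquad W=2\sum_\mu|w_\mu|+\Lambda,\qquad\eta=\frac{\sqrt{\epsilon/W}}{10n},$$
$$k'=\Big\lceil k(12/\eta)^{16J/\gamma}\Big\rceil,\qquad\ell=\Big\lceil\frac{200k'nW}{\gamma}\Big\rceil,\qquad T=\Big\lceil\frac{400nW^2}{\gamma^2}\ln\frac1\epsilon\Big\rceil.$$
We will use $J\delta\le10^{-6}\gamma$ and $\sqrt{J\delta/\gamma}=\gamma/(1000J)$.

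Every unfolding of $M$ has a singular value at least $1/\sqrt s$. Lemma 3.6, with $Y$ of rank one, gives $\mathrm{tail}_{j,k}(M)\le\delta$ at every cut.

Call $L\in\mathcal L_j$ *good* if $L\otimes\mathcal H_{>j}$ contains a unit tensor $X$ with $e(X)\le16J\delta$. This is a viable set in the sense of [LVV15, Hua14]. We show by induction that every $\mathcal L_j$ has a good member. For $j=0$, take $X=M$. Now let $1\le j<n$, and let $L\in\mathcal L_{j-1}$ be good with witness $X$.

**Step 1: a small right subspace.** Apply Lemma 3.7 at cut $j$ to $M$ and to $X$, and normalize the results to obtain $Y_M$ and $Y_X$. For $M$ we have $\rho=2\delta$. For $X$ we have $\rho\le2\delta+4\gamma/(1000J)\le\gamma/(200J)$. Hence
$$e(Y_M)\le\frac{8J\delta}{(1-2\delta)^2}\le9J\delta,\qquad e(Y_X)\le\frac{16J\delta+\gamma/50}{0.995^2}\le\frac\gamma{40}.\tag{11}$$
Let $S$ be the sum of their right supports. It lies in the range of $F$ and has dimension $q\le2k$. Only sites beyond $j$ were acted on, so $Y_X\in L\otimes\mathbb C^d\otimes S$.

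**Step 2: one environment gives a gapped problem.** Let $U:\mathbb C^q\to\mathcal H_{>j}$ be an isometry onto $S$, and write $\bar U=I\otimes U$. The matrices
$$\beta_0^*=U^\dagger K_RU,\qquad\beta_i^*=U^\dagger(O_{\mu_i,j+1}\otimes\cdots\otimes O_{\mu_i,n})U$$
form an environment. Choose $\beta\in\mathcal E$ within $\delta$ of it.

Replacing $\beta^*$ by $\beta$ changes (4) by at most $(J+1)\delta$ in norm. The crossing terms omitted from (4) have total norm at most $\delta$. Thus a scalar shift $\widehat K$ of $H^{j,\beta}$ satisfies
$$\|\widehat K-\bar U^\dagger K\bar U\|\le3J\delta.\tag{12}$$
The shift does not affect the algorithm.

By (11), the smallest eigenvalue of $\bar U^\dagger K\bar U$ lies in $[0,9J\delta]$. By interlacing, its second eigenvalue is at least $\gamma$. The two smallest eigenvalues of $\widehat K$ therefore satisfy
$$-3J\delta\le\widehat\lambda_1\le12J\delta,\qquad\widehat\lambda_2\ge\gamma-3J\delta.$$
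So $\widehat K$ has gap at least $\gamma/2$. By (4), its spectrum lies in an interval of length at most $W$.

**Step 3: its ground state is nearly of low rank.** Let $\widehat M$ be the ground state of $\widehat K$. By (12), $e(\bar U\widehat M)\le15J\delta$. The isometry $\bar U$ preserves singular values at every cut $i\le j$. Hence, by (2),
$$\mathrm{tail}_{i,k}(\widehat M)\le\delta+\sqrt{15J\delta/\gamma}<1/2.$$
At each such cut, $\widehat M$ thus has inner product at least $1/2$ with a unit tensor of rank at most $k$.

Each term of (4) that crosses cut $i$ comes from a distinct term of $H$ that crosses cut $i$. Their total weight is therefore at most $J$. Lemma 3.6, with gap $\gamma/2$ and $c=1/2$, gives $\mathrm{tail}_{i,k'}(\widehat M)\le\eta$ for all $i\le j$.

**Step 4: the sweeps reduce the error.** For this $\beta$, the tensor $\bar U^\dagger Y_X$ is feasible in one of the minimizations of Algorithm 2. By (11) and (12), the value of $\widehat K$ at the selected starting point exceeds $\widehat\lambda_1$ by at most
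$$\gamma/40+6J\delta\le\gamma/4.$$
Apply Lemma 3.5 with gap $\gamma/2$, rank $k'$, and $j+1\le n$ sites. After $T$ sweeps, the result $\widehat X$ satisfies
$$\langle\widehat X,\widehat K\widehat X\rangle\le\widehat\lambda_1+\epsilon\le13J\delta.$$
By (12), $e(\bar U\widehat X)\le16J\delta$. The left support of $\widehat X$ is therefore good, which completes the induction.

**The final sweeps.** Since $\mathcal L_{n-1}$ has a good member, line 3 of Algorithm 2 produces a tensor with $e\le16J\delta\le\gamma/4$. Lemma 3.6 gives $\mathrm{tail}_{j,k'}(M)\le\eta$ for all $j$. By Lemma 3.5, the output has $e\le\epsilon$.

**Cost.** Adding a site does not increase the ranks at earlier cuts, and it creates one new rank of at most $2k$. Each sweep adds at most $\ell$. Thus every iterate has ranks at most $2k+nT\ell$.

There are at most $n|\mathcal E|^2$ initial minimizations and $n|\mathcal E|T$ sweeps. Each costs a polynomial in $N$ and this rank bound. The parameters $k,\Lambda,\delta$ depend only on $J,\gamma,s$. Up to a factor with the same dependence, $T$ and $\ell$ are at most $(N/\epsilon)^{O(J/\gamma)}$. Together with $|\mathcal E|\le C_0^{r+1}$, this proves the theorem. ∎

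### 3.4 Proof of Theorem 3.3(a)

We use the following published result.

**Theorem 3.8** (Area law [KS20]). *Let $H$ have the form (3) with $\alpha>2$, a unique ground state $M$, and gap at least $\gamma$. There is a constant $S_0$, depending only on $d,\alpha,\gamma$, such that the singular values of every unfolding of $M$ satisfy $-\sum_i\sigma_i^2\ln\sigma_i^2\le S_0$.*

This entropy is at least $-\ln\sigma_1^2$. Every unfolding therefore has stable rank at most $s=e^{S_0}$.

We may assume $\gamma\le1$. Expand each $h_{il}$ in products of a Frobenius-orthonormal basis of the Hermitian $d\times d$ matrices. This gives at most $d^4$ terms of the form (1), with total absolute weight at most
$$d^2\|h_{il}\|_F\le d^3|i-l|^{-\alpha}.$$
At most $t$ pairs at distance $t$ cross a given cut. We may therefore take $J=d^3\sum_{t\ge1}t^{1-\alpha}$, which is finite for $\alpha>2$.

The crossing pairs at distance greater than $t_0$ have total weight at most $d^3t_0^{2-\alpha}/(\alpha-2)$. Choose a constant integer $t_0$ for which this is at most $(\gamma/(100J))^3$, and set $r=d^4t_0^2$. Then $J,r,s$ do not depend on $n$, and $N=O(n^2)$. Theorem 3.2 applies. ∎

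### 3.5 Lower bounds

By Valiant and Vazirani [VV86], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable circuit. We may assume that the circuit consists of NAND gates and that every input feeds a gate.

Both reductions turn such a circuit into a diagonal $H$ with gap at least $1/2$, whose ground state is a basis tensor encoding the assignment. By (2), a solution with $\epsilon=1/8$ puts squared weight at least $3/4$ on that basis tensor. The one-site marginals of a tensor train can be computed in polynomial time, so they reveal the assignment.

*Proof of Theorem 3.3(b).* An instance of (3) is also an instance for every smaller exponent, so we may assume $1\le\alpha<2$.

Introduce one Boolean variable for each circuit input and each gate, $u$ in total. For a gate with inputs $a,b$ and output $1-c$, use the penalty
$$ab-2(a+b)c+3c.$$
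On Boolean values it is zero when $c=ab$ and at least 1 otherwise. Sum these penalties, add 1 minus the circuit output, and replace squares of variables by the variables. This gives a multilinear quadratic $f$ whose integer coefficients are bounded by some $B=O(u)$. On $\{0,1\}^u$ it has exactly one zero, and all its other values are at least 1.

Divide $n=uR$ bits into $u$ consecutive blocks of length $R$, and let $y_a$ be the average of block $a$. Define the diagonal operator with entries
$$H(x)=\frac12\sum_{\substack{i,\,i+1\text{ in}\\\text{one block}}}(x_i-x_{i+1})^2+\frac{R^2}{n^\alpha}\Big(\frac12\sum_{a=1}^uy_a(1-y_a)+\frac{f(y)}{4uB}\Big).$$

We first check its form. The quantity $R^2y_a(1-y_a)$ is the sum of $(x_i-x_l)^2$ over pairs in block $a$. So the second part of $H$ contributes at most $n^{-\alpha}/2$ to the norm of each pair term, and at most $R/n^\alpha\le1$ to each one-site term. The first part contributes at most $1/2$ to adjacent pairs. Up to an additive constant, $H$ has the form (3).

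Next we bound the gap. Let $z\in\{0,1\}^u$ be a nearest rounding of $y$. Then $y_a(1-y_a)\ge|y_a-z_a|/2$. Each partial derivative of $f$ is bounded by $uB$ on $[0,1]^u$, so $f(y)\ge f(z)-uB\|y-z\|_1$. Consequently,
$$H(x)\ge\frac12\,\mathbf 1[\text{some block is not constant}]+\frac{R^{2-\alpha}}{4u^{1+\alpha}B}\,f(z).$$
Take $R=\lceil(2u^{1+\alpha}B)^{1/(2-\alpha)}\rceil$, which is polynomial in $u$ because $\alpha<2$. The block-constant encoding of the zero of $f$ has $H(x)=0$. Every other string has $H(x)\ge1/2$. ∎

*Proof of Proposition 3.4.* Give each gate a site of dimension 4 that records its two incoming bits. Its outgoing bit is then a function of that site. We require that each incoming bit fed by a gate equals that gate's outgoing bit, that copies of a circuit input agree, and that the circuit output is 1.

These requirements have the form $c(x)=0\in\mathbb F_2^p$, where each coordinate of $c$ is a sum modulo 2 of one-site functions. They have exactly one solution.

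By the small-bias construction of Naor and Naor [NN93], one can compute in polynomial time vectors $v_1,\dots,v_m\in\mathbb F_2^p$ such that every nonzero vector has inner product 1 with at least a quarter of them. Put
$$H(x)=-\frac1m\sum_{\mu=1}^m(-1)^{\langle v_\mu,c(x)\rangle}.$$
Each summand is a tensor product of diagonal sign matrices, and the total weight is 1. Thus $H$ has $(1,m,0)$-compressible cuts. The solution has value $-1$, and every other string has value at least $-1/2$. ∎

## 4 Conclusion

For chains with a unique ground state and a constant gap, inverse-square decay separates tractable from intractable instances, assuming NP ≠ RP. Enriched alternating minimization covers the whole range $\alpha>2$. More generally, for gapped operators with compressible cuts, a bound on the stable rank of the solution is enough to find it.

The result concerns polynomial scaling and does not give practical constants. Our bound on the number of environments is doubly exponential in $J/\gamma$, and the degree of the polynomial depends on the gap. It would be useful to replace the enumeration by an adaptive choice of environment, and to analyze the sweeps with truncation at a fixed rank. The boundary case $\alpha=2$ is not settled here.
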